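# Mosaic: Hiding a Smooth Regression Function in Predictor-Agnostic Outsourcing Costs $d/4$ Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner can outsource regression by sharing its inputs and encoding its targets with a secret key. The provider must learn the encoded task, yet should learn nothing about the true one. We determine the cost of this requirement for $s$-Hölder regression functions on $[0,1]^d$, with uniform inputs and Gaussian noise. We consider bounded per-record encodings with a data-independent key and a Lipschitz decoder. Utility is the provider's minimax squared error on the encoded regression function under subgaussian noise.

*(i)* We introduce Mosaic, which applies a separate secret rotation and reflection in each region of the input space. For $s>d/4$, it makes the distribution of $O(n)$ encoded records nearly independent of the regression function and permits error $O(n^{-(4s-d)/(4s+d)}\log n)$ from $n$ records. Up to the logarithm, this is the unprotected rate for smoothness $s-d/4$.

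*(ii)* We prove that no encoding in this model, of any dimension, improves this rate by more than a polylogarithmic factor. The bound applies whenever $Cn$ records hide the function up to a small constant statistical distance, where $C$ is an absolute constant. For $s\le d/4$, no polynomial rate is possible.

*(iii)* If all records share one encoding geometry of fixed dimension, or if one encoding must serve every sample size, the optimal loss doubles to $d/2$ derivatives.

## 1 Introduction

A manufacturer may ask a provider to predict confidential yields from public process settings. The sensitive asset is often the relationship itself: anyone who knows it can estimate every yield from the settings. This relationship is also what the provider is hired to learn.

Label differential privacy leaves the relationship visible, so the provider's own model can infer the targets [2]. A secret key offers a possible way out. The provider learns to predict encoded targets, and only the data owner can decode the predictions. Segalini et al. [1] follow this approach in Decoy, which reshapes the targets and applies one secret rotation. Under ideal Gaussian encoding, they bound the worst-case reconstruction error over target sets with the correct marginal distribution. Those sets need not depend on the inputs in any particular way. The bound therefore does not cover a provider that knows something about this dependence, such as its smoothness.

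We ask for a guarantee that covers such a provider. We call an encoding *blind* if the inputs and encoded targets have almost the same joint distribution for every regression function in a given class. It is not clear in advance that a blind encoding can be learned, or which blind encoding is easiest to learn.

We answer both questions for the standard model of nonparametric regression (Section 3.1). Table 1 gives the optimal exponents. For Lipschitz functions of two variables, the unprotected error is $n^{-1/2}$. The best blind encoding attains $n^{-1/3}$ up to logarithms, while a shared geometry attains no polynomial rate.

| Encoding | Hides the function | Optimal error exponent | Effective smoothness |
|---|---|---|---|
| None [9] | no | $\frac{2s}{2s+d}$ | $s$ |
| Any encoding (Theorems 1 and 2) | for $O(n)$ records | $\frac{(4s-d)_+}{4s+d}$ | $s-d/4$ |
| Shared geometry (Theorem 3) | for $O(n)$ records | $\frac{(2s-d)_+}{2s}$ | $s-d/2$ |
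| Independent of $n$ (Theorem 3) | for all $n$ | $\frac{(2s-d)_+}{2s}$ | $s-d/2$ |

*Table 1: Optimal exponent $\beta$ of the squared error $n^{-\beta}$, in the model of Section 3.1.*

Our **contributions** are the following:

- **An attack on arbitrary encodings.** A provider that can learn the encoded task can also find a low-dimensional space of directions in which encoded targets respond to the true ones. Correlating its residuals within this space tests candidate regression functions.
- **Mosaic.** A secret polynomial phase hides the local trend in each cell of a grid. A secret reflection then cancels the first-order evidence about the remainder.
- **Matching limits.** The attack shows that Mosaic is optimal up to logarithms. It also shows that a shared geometry loses a polynomial factor, whatever secret centering precedes it.

## 2 Related Work

**Keyless target perturbation.** Label differential privacy randomizes each target [3]. In smooth regression with bounded targets and a fixed privacy budget, it retains the unprotected error exponent [4]. Wu et al. [2] show that it does not prevent inference of labels from inputs. *These mechanisms protect individual targets and reveal the regression function by design.*

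**Keyed encodings.** Geometric perturbation [5] and Decoy [1] share a secret rotation across all records. Carlini et al. [6] prove barriers for instance encodings in classification, where the adversary must distinguish inputs. Xiao et al. [7] analyze learnable encodings that combine masking with noise. Hall et al. [8] hide a function by adding a Gaussian process calibrated to its reproducing-kernel norm. Our upper bound in Theorem 3 uses their mechanism as a key. *We know of no earlier minimax rate for target encodings that hide the regression function.*

**Testing and stability.** Perturbations with random signs are hard to detect, as in Ingster's lower bounds for nonparametric testing [10]. That theory is the source of the resolution $n^{2d/(4s+d)}$. Mosaic uses the same calculation to build a defense. Our attack combines it with Fano's inequality [14], Kirszbraun's extension theorem [11], and a Poincaré inequality for Gaussian convolutions [12]. *The new step is to extract, from learnability alone, the structure needed to attack an arbitrary encoder.*

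## 3 Risk of Leaking the Regression Function

### 3.1 Outsourcing Setting and Threat Model

The data owner holds independent records $(X_i,Y_i)$ with

$$X_i\sim\mathrm{Unif}[0,1]^d,\qquad Y_i=h(X_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1).$$

The noise is independent of the inputs, and $\sigma>0$ is fixed and known. The confidential function $h$ lies in the Hölder ball $H^s$. With $s_0=\lceil s\rceil-1$, this means that its partial derivatives of orders $0,\dots,s_0$ are bounded by $1$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $1$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2([0,1]^d;\mathbb R^k)$.

An *encoding* consists of a random key $K$, independent of the records, and measurable maps $\mathcal E_K$ into the unit ball of $\mathbb R^k$. The provider receives $X_i$ and $Z_i=\mathcal E_K(X_i,Y_i)$. The encoder may be nonlinear and discontinuous, and may use fresh randomness for each record. The encoding and its dimension $k$ may depend on the intended sample size. The provider knows everything about the scheme except $K$ and is computationally unbounded.

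**Definition 1 (Blindness).** An encoding is *$(m,\delta)$-blind* if, for any two functions in $H^s$, the two distributions of $(X_i,Z_i)_{i\le m}$ are within total variation distance $\delta$.

Blindness limits reconstruction under every prior on $h$. An estimate of $h(X_i)$ may be clipped to $[-1,1]$, so its squared error is at most $4$. Replacing the observations by those for $h\equiv0$ changes its expected error by at most $4\delta$. The encoded targets thus improve on the best guess from the prior and the inputs by at most $4\delta$.

Under squared loss, the provider's goal is the *encoded regression function*

$$M_K^h(x)=g_K(x,h(x)),\qquad g_K(x,t)=\mathbb E\,\mathcal E_K(x,t+\sigma\xi).$$

**Definition 2 (Decodability).** An encoding is *$L$-decodable* if there are $L$-Lipschitz maps $\mathcal D_K(x,\cdot):\mathbb R^k\to\mathbb R$ with $\mathcal D_K(x,g_K(x,t))=t$ for all $K$, $x$ and $|t|\le1$.

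Such an encoding is predictor-agnostic. Any predictor $\widehat M$ decodes to an estimate of $h$ with error at most $L\|\widehat M-M_K^h\|$.

**Definition 3 (Encoded risk).** Let $\mathcal F$ be the set of all $M_K^h$, over keys $K$ and $h\in H^s$. The *encoded risk* is

$$R_n=\inf_{\widehat M}\ \sup\ \mathbb E\|\widehat M-M\|^2 .$$

Here $\widehat M$ is computed from $n$ independent samples $(X,M(X)+\nu)$. The supremum is over $M\in\mathcal F$ and over noise laws that are centered and $1$-subgaussian given $X$.

A vector $\nu$ is $v$-subgaussian if $\mathbb Ee^{\langle u,\nu\rangle}\le e^{v|u|^2/2}$ for all $u$. The actual encoded records have $1$-subgaussian noise by Hoeffding's lemma.

The *slope* of an encoding is

$$q_K(x,t)=\partial_tg_K(x,t)=\sigma^{-1}\,\mathbb E[\xi\,\mathcal E_K(x,t+\sigma\xi)].$$

Differentiating the Gaussian density gives $|q_K|\le1/\sigma$ and $|\partial_tq_K|\le2/\sigma^2$. Decodability gives $|q_K|\ge1/L$ for $|t|\le1$.

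We analyze both attacks through the *constant experiment* $\mathbb P_0$. It draws a key $K$ and an independent level $c\sim\mathrm{Unif}[-\frac12,\frac12]$, and sets $h\equiv c$. In this experiment we abbreviate $M=g_K(\cdot,c)$ and $q=q_K(\cdot,c)$. We write $\Pi_T$ for orthogonal projection onto a subspace $T$ of $L^2$.

### 3.2 Testing Candidates through Residuals

A small change $e$ in the regression function changes $M$ by approximately $e\,q$. Suppose the provider has an accurate predictor $F$ and a subspace $T$ that contains part of $q$. It can then test a candidate $e$ by multiplying its residuals by the sign of $e$ and measuring their energy in $T$. We call this the **residual-correlation attack**.

**Proposition 1 (Residual-correlation attack).** Fix $\theta>0$, let $\ell=\ln m$, and let $I\ge D\ge1$. Suppose the provider can compute from $m$ records a function $F$ and a subspace $T$ of dimension at most $D$ such that

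$$\mathbb P_0\big(\|F-M\|^2\le I/m\ \text{ and }\ \|\Pi_Tq\|\ge\theta\big)\ge p.$$

Suppose also that $N$ is the $d$th power of an integer and satisfies

$$\ell^{20}I\le N\le m,\qquad \ell^5\sqrt D\,N^{2s/d}\le m. \tag{1}$$

If the encoding is $(2m,\delta)$-blind, then $\delta\ge p-o(1)$ as $m\to\infty$. The $o(1)$ term depends only on $m,s,d,\sigma,\theta$.

The candidates consist of $N$ small bumps with chosen signs. The first condition in (1) makes them too fine for the predictor to absorb. The second makes their energy exceed the fluctuations of a $D$-dimensional quadratic statistic. Appendix A gives the attack and its proof.

### 3.3 Finding the Slope through a Stable Predictor

The slope depends on the key, so a defense may try to conceal it. Our second attack shows that learnability limits this concealment.

**Proposition 2 (Slope-finding attack).** There are an absolute integer $C_1$ and constants $\theta,p,C',\varepsilon_0>0$, depending only on $\sigma$ and $L$, with the following property. Suppose an $L$-decodable encoding has $R_n<\varepsilon^2$, where $n\ge3$ and $(\ln n)/n\le\varepsilon^2\le\varepsilon_0^2$. From $m=C_1n$ records, the provider can compute $F$ and $T$ with $\dim T\le C'm\varepsilon^2$ and

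$$\mathbb P_0\big(\|F-M\|^2\le C'\varepsilon^2\ \text{ and }\ \|\Pi_Tq\|\ge\theta\big)\ge p.$$

The provider first builds an accurate predictor that is Lipschitz in the training targets. When $c$ moves, this predictor must follow $M$ in the direction $q$. Its Jacobian has bounded singular values, and only $O(m\varepsilon^2)$ of them exceed a constant. The corresponding singular vectors must therefore capture part of $q$. Appendix B gives the proof.

## 4 Mosaic

### 4.1 Framework Overview

Proposition 1 suggests spreading the slope over as many secret directions as the provider can afford to learn. Mosaic divides $[0,1]^d$ into $J$ equal cubic cells and draws an independent key for each. The encoded targets lie on the unit circle, which we identify with a subset of $\mathbb C$. Encoding a record requires one polynomial evaluation and no training.

### 4.2 Privatization Design

Let $m$ be the number of records to be protected.

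**Secret phase.** For cell $j$ with center $x_j$, the data owner draws a polynomial $P_j$ of degree $s_0$. Its coefficients in the monomials $(x-x_j)^\alpha$ are independent and uniform on $[-m^2,m^2]$.

**Secret reflection.** It also draws a uniform sign $S_j\in\{-1,1\}$. A record with input $x$ in cell $j$ is encoded as

$$\mathcal E_K(x,y)=\exp\big(\mathrm iS_j(y+P_j(x))\big).$$

**Decoding.** We have $g_K(x,t)=e^{-\sigma^2/2}\exp(\mathrm iS_j(t+P_j(x)))$. The data owner decodes a prediction $z$ as

$$\mathcal D_K(x,z)=\arcsin\Big(\operatorname{clip}\big[e^{\sigma^2/2}S_j\operatorname{Im}(ze^{-\mathrm iS_jP_j(x)})\big]\Big),$$

where the clipping is to $[-\sin1,\sin1]$. Mosaic is thus $L$-decodable with $L=e^{\sigma^2/2}/\cos1$.

## 5 Privacy Analysis

We first prove the guarantee for Mosaic, and then show that no encoding does substantially better. Finally, we quantify the additional cost of a shared geometry and of unlimited key reuse.

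### 5.1 Blindness and Accuracy of Mosaic

We use two standard lemmas. The first is Ingster's calculation [10].

**Lemma 1 (Random signs).** Let $e_1,\dots,e_J$ be orthogonal vectors, let the $S_j$ be independent uniform signs, and let $\gamma$ be an independent standard Gaussian vector. The total variation distance between $\gamma+\sum_jS_je_j$ and $\gamma$ is at most $\frac12(\sum_j|e_j|^4)^{1/2}$.

*Proof.* Both distributions are products over the directions $e_j$ and their orthogonal complement. In direction $e_j$, the $\chi^2$ divergence is $\cosh|e_j|^2-1$. The Kullback–Leibler divergence is therefore at most $\sum_j\ln\cosh|e_j|^2\le\frac12\sum_j|e_j|^4$. Pinsker's inequality completes the proof. ∎

The second is a form of Barron's bound for least squares [15].

**Lemma 2 (Least squares).** Let $M$ and all members of a finite set $\mathcal G$ take values in the unit ball. Given $n$ samples as in Definition 3, the least-squares fit $\widehat G\in\mathcal G$ satisfies

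$$\mathbb E\|\widehat G-M\|^2\le4\min_{G\in\mathcal G}\|G-M\|^2+\frac{16\ln|\mathcal G|}{n}.$$

*Proof.* Let $\Delta_G$ be the total squared loss of $G$ minus that of $M$. Subgaussianity and the inequality $e^{-t}\le1-t/2$ on $[0,1]$ give

$$\mathbb Ee^{-\Delta_G/4}\le\mathbb E\exp\Big(-\tfrac18\sum_i|(G-M)(X_i)|^2\Big)\le e^{-n\|G-M\|^2/16}.$$

Summing over $G$ and applying Jensen's inequality yields $\frac n{16}\mathbb E\|\widehat G-M\|^2\le\frac14\mathbb E\Delta_{\widehat G}+\ln|\mathcal G|$. Finally, $\mathbb E\Delta_{\widehat G}\le\min_G\mathbb E\Delta_G=n\min_G\|G-M\|^2$. ∎

**Theorem 1 (Guarantee for Mosaic).** Let $s>d/4$ and $0<\delta<1$. For all sufficiently large $m$, Mosaic with a suitable $J=\Theta(m^{2d/(4s+d)})$ is $(m,\delta)$-blind. For every $n\le m$,

$$R_n\le C\,\frac{m^{2d/(4s+d)}\ln m}{n},$$

where $C$ depends only on $s,d,\sigma,\delta$. In particular, $m=O(n)$ gives $R_n=O(n^{-(4s-d)/(4s+d)}\ln n)$.

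*Proof.* Since $s>d/4$, we have $J\le m$ for large $m$. On cell $j$, write $h=p_j+e$, where $p_j$ is the Taylor polynomial of degree $s_0$ at $x_j$. Its coefficients are bounded by $1$, and $|e|=O(J^{-s/d})$.

Replacing every $P_j+p_j$ by $P_j$ costs $O(J/m^2)=O(1/m)$ in total variation. The phase of a record in cell $j$ is then $S_j(e(X_i)+\sigma\xi_i+P_j(X_i))$. The noise and the polynomials are symmetric, so these phases have the same joint distribution as

$$S_je(X_i)+\sigma\xi_i+P_j(X_i).$$

Condition on the inputs, and let $m_j$ count those in cell $j$. By Lemma 1, deleting the terms $S_je(X_i)$ costs $O(J^{-2s/d}(\sum_jm_j^2)^{1/2})$. Since $\mathbb E\sum_jm_j^2\le2m^2/J$, the average cost is $O(mJ^{-(4s+d)/(2d)})$. The remaining distribution does not depend on $h$. A large enough constant in $J$ makes the total cost at most $\delta/2$, which proves blindness.

For the risk, let $\mathcal G$ contain all functions that equal $e^{-\sigma^2/2}e^{\mathrm iQ_j(x)}$ on each cell $j$. Here $Q_j$ has degree $s_0$, and its coefficients are multiples of $1/m$ in $[-m^2-1,m^2+1]$. Then $\ln|\mathcal G|=O(J\ln m)$, and every member of $\mathcal F$ is uniformly within $O(J^{-s/d}+1/m)$ of $\mathcal G$. As $J^{-2s/d}=\Theta(\sqrt J/m)$, Lemma 2 gives $R_n=O(J\ln m/n)$. ∎

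The least-squares problem separates over cells. For fixed $s$ and $d$, the provider solves it in time polynomial in $m$.

### 5.2 Lower Bound for Every Encoding

**Theorem 2 (Cost of blindness).** There is an absolute constant $C_0$, and for each $\sigma,L$ a constant $\delta_0>0$, with the following property. For $n\ge n_0(s,d,\sigma,L)$, every $L$-decodable, $(C_0n,\delta_0)$-blind encoding satisfies

$$R_n\ge\frac{n^{-(4s-d)_+/(4s+d)}}{(\ln n)^{21}}.$$

The constants do not depend on the encoding, its dimension, or the size of its key.

*Proof.* Let $\varepsilon^2$ be the right-hand side, and suppose $R_n<\varepsilon^2$. For large $n$, Proposition 2 applies with $m=C_1n$. It supplies the hypothesis of Proposition 1 with $D=I=C'm\varepsilon^2$.

Choose a $d$th power $N$ between $\ell^{20}I$ and $2^d\ell^{20}I$. Then

$$N=O\big(n^{\min\{1,\,2d/(4s+d)\}}/\ln n\big).$$

Hence $N\le m$ and $N^{1/2+2s/d}\le m$ for large $n$. Since $\ell^5\sqrt D\le\sqrt N$, condition (1) holds. Proposition 1 now contradicts blindness if $C_0=2C_1$ and $\delta_0=p/2$. ∎

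Together, Theorems 1 and 2 determine the optimal rate up to logarithms. The proof uses learnability only for constant $h$. Thus a blind encoding makes even the encodings of constant functions this hard to learn.

### 5.3 Cost of Shared Geometry and Key Reuse

An encoding has *$L'$-shared geometry* if, for each key, there is an $L'$-Lipschitz map $V_K:\mathbb R^k\to\mathbb R^k$ such that

$$q_K(x,t)=V_K(g_K(x,t))\qquad\text{for all }x\text{ and }|t|\le1.$$

The position of an encoded mean then determines its slope, in the same way for every input.

This property holds for any phase mask $e^{\mathrm i(y+G_K(x))}$, with $V_K(z)=\mathrm iz$. It also holds for the architecture of Decoy, in which a secret centering $b_K(x)$ is followed by a single map $\Phi_K$, under the following condition. The mean curve $t\mapsto\mathbb E\Phi_K(t+\sigma\xi)$ must have an $L$-Lipschitz inverse on the residuals that occur. The slope is then a $(2L/\sigma^2)$-Lipschitz function of position, which Kirszbraun's theorem extends to $\mathbb R^k$.

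**Theorem 3 (Loss of $d/2$ derivatives).** Fix $0<\delta<1$ and $L,L',k$. Consider an $L$-decodable, $(2n,\delta)$-blind encoding into $\mathbb R^k$ that either

(a) is the same for all $n$, or

(b) has $L'$-shared geometry.

Then, with $\kappa=22+3d/s$ and for all sufficiently large $n$,

$$R_n\ge n^{-(2s-d)_+/(2s)}(\ln n)^{-\kappa}.$$

Conversely, let $s>d/2$ and $\beta<(2s-d)/(2s)$. There is a single decodable phase mask that is $(m,\delta)$-blind for every $m$ and has $R_n=O(n^{-\beta})$.

*Proof.* Let $\varepsilon^2$ be the stated lower bound, and suppose $R_n<\varepsilon^2$. Set $m=n$, and let $F$ be a learner's output, projected pointwise onto the unit ball. With probability at least $1-1/\ell$, we have $\|F-M\|^2\le\ell\varepsilon^2$. In each case we find a subspace $T$ of constant dimension with $\|\Pi_Tq\|\ge1/(2L)$.

In case (a), the distribution of $q$ does not depend on $n$, and $\|q\|\ge1/L$. Since $L^2$ is separable, a fixed finite-dimensional subspace works with probability at least $(1+\delta)/2$.

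In case (b), partition the unit ball into a constant number of sets of diameter at most $1/(4LL')$. Let $T$ contain the $\mathbb R^k$-valued functions that are constant on the preimage of each set under $F$. The distance from $q=V_K(M)$ to $T$ is at most $L'\|F-M\|+1/(4L)$. This is at most $1/(2L)$ when $\|F-M\|^2\le\ell\varepsilon^2$ and $n$ is large.

Apply Proposition 1 with constant $D$, $I=\ell n\varepsilon^2$, and $N=\Theta(\ell^{20}I)$. The choice of $\kappa$ ensures (1). We obtain $\delta\ge(1+\delta)/2-o(1)$, a contradiction.

For the converse, choose $0<s'<r-d/2$ with $r<s$ and $2s'/(2s'+d)\ge\beta$. Let $G$ be a Matérn Gaussian process whose reproducing-kernel space is the Sobolev space $W^{r,2}([0,1]^d)$. Its paths are almost surely $s'$-Hölder [13]. The class $H^s$ is bounded in $W^{r,2}$. By the Cameron–Martin theorem, a large constant $A$ makes $h+AG$ and $h'+AG$ within total variation distance $\delta/2$ for all $h,h'\in H^s$.

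Condition $G$ on a Hölder ball of probability at least $1-\delta/4$, and encode by $e^{\mathrm i(y+AG(x))}$. The observations depend on $h$ only through $h+AG$, so the encoding is $(m,\delta)$-blind for every $m$. It is decoded as in Section 4.2. The class $\mathcal F$ lies in an $s'$-Hölder ball, whose metric entropy at scale $u$ is $O(u^{-d/s'})$ [16]. Lemma 2 gives $R_n=O(n^{-2s'/(2s'+d)})$. ∎

Without its independent reflections, Mosaic would be a phase mask. These $J$ key bits therefore recover $d/4$ derivatives.

### 5.4 Scope of the Guarantees

The key must be independent of the records. The theorems do not cover encoders fitted to the confidential training set, as Decoy's stages are in its experiments. Blindness protects $h$ and makes no claim about the individual noise terms $\sigma\xi_i$.

The lower bounds concern the provider's error on the encoded regression function. They do not cover a decoder tailored to one agreed training algorithm. Theorem 2 also does not cover a provider that exploits special structure in the encoded noise, such as embedded ciphertexts. The attacks are statistical, and we do not claim that they run in polynomial time.

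## 6 Conclusion

A secret key lets a provider learn an encoded regression task while learning almost nothing about the true one. For Hölder regression with Gaussian noise and predictor-agnostic encodings, the optimal cost is $d/4$ derivatives, up to logarithms. Independent local rotations and reflections attain it. A shared geometry, or a single encoding for all sample sizes, costs $d/2$ derivatives.

## Appendix A: Analysis of the Residual-Correlation Attack

We prove Proposition 1. "With high probability" means with probability $1-o(1)$, uniformly in the encoding and in $D,I,N$. Set

$$a^2=\frac{\sigma^2\ell^4\sqrt D}{m},\qquad \tau=\frac{7\ell^3D^{1/4}}{\sqrt N}.$$

Condition (1) and $I\ge D$ give

$$\tau\sqrt I\le7\ell^{-7}D^{1/4},\qquad \tau^2\sqrt N\le49\ell^{-4}. \tag{2}$$

**Candidates.** Fix a smooth function with values in $[0,1]$ and compact support in the open unit cube. Choose it to equal $1$ outside a subset of the cube of measure at most $(\theta\sigma/2)^2$. Divide the cube into $N$ equal cells, let $\varphi_j$ be the rescaled copy in cell $j$, and write $\varphi=\sum_j\varphi_j$. For $f\in\{-1,1\}^N$, define

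$$h_{c,f}=c+a\sum_jf_j\varphi_j.$$

By (1), $a\le\sigma\ell^{-1/2}N^{-s/d}$. Hence $h_{c,f}\in H^s$ for large $m$.

**The attack.** The provider computes $F$ and $T$ from the first $m$ records and uses the other $m$ as a test batch. Let $r_j\in\mathbb R^{mk}$ contain the test residuals $Z_i-F(X_i)$ in cell $j$, with zeros elsewhere. Let $\Pi$ be the orthogonal projection of $\mathbb R^{mk}$ onto $\{(v(X_i))_i:v\in T\}$. Form the positive semidefinite matrix

$$A_{jj'}=\langle r_j,\Pi r_{j'}\rangle.$$

The provider searches, in a fixed order, for a set $B$ of at most $2\ell I$ cells with the following property. Setting their rows and columns to zero must give a matrix $A'$ with Frobenius norm at most $b:=\ell\sqrt D$. If no such set exists, it takes $A'=0$. It accepts a candidate $f$ if

$$U(f):=\sum_{j\ne j'}A'_{jj'}f_jf_{j'}>\ell b.$$

If $f$ is uniform and independent of the observations, then $U(f)$ has mean zero and variance at most $2b^2$. Such a candidate is accepted with probability at most $2/\ell^2$.

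**Step 1: Reduction to the constant experiment.** Let $\mathbb P_1$ be the experiment with $h=h_{c,f}$ and uniform $f$. Let $\omega$ collect $K$, $c$, all unencoded records, and all randomness of the encoder and provider. Summing over both batches, define

$$\eta_j=\frac{a^2}{\sigma^2}\sum_i\varphi_j(X_i)^2,\qquad t_j=\frac a{\sigma^2}\sum_i\varphi_j(X_i)(Y_i-c),\qquad \mu_j=\tanh t_j.$$

Under $\mathbb P_1$ and given $\omega$, Bayes' rule shows that the signs $f_j$ are independent with means $\mu_j$.

Since $N\le m$, a Chernoff bound shows that with high probability every cell has at most $10\ell m/N$ inputs. Then $\eta_j\le\tau^2/(4\ell)$. By Lemma 1 and (2), the distributions of $\omega$ under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $o(1)$.

Steps 2 and 3 take place under $\mathbb P_0$. Given the inputs, $t_j\sim\mathcal N(0,\eta_j)$. With high probability, therefore, $|t_j|\le\tau$ for all $j$, and the same bound holds for the part of $t_j$ contributed by the first batch.

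Condition on $K$, $c$ and the first batch, including its randomness, and suppose that $\|F-M\|^2\le I/m$ and $\|\Pi_Tq\|\ge\theta$. Write $r_j=\rho_j+\nu_j$, where $\rho_j$ contains the values $(M-F)(X_i)$ and $\nu_j$ the centered noises $Z_i-M(X_i)$. Markov's inequality gives $\sum_j|\rho_j|^2\le\ell I$ with high probability.

**Step 2: The set $B$ exists.** Condition also on the test inputs. Call a cell *light* if $|\rho_j|\le1$. At most $\ell I$ cells are not light.

Let $E_j$ be the coordinate projection onto cell $j$. The vectors $r_j$ are independent, and a light cell has $\mathbb Er_jr_j^\top\preceq2E_j$. For distinct light cells,

$$\mathbb EA_{jj'}^2\le4\operatorname{tr}(\Pi E_j\Pi E_{j'}),\qquad \mathbb EA_{jj}\le2\operatorname{tr}(\Pi E_j).$$

These bounds sum to at most $4D$ and $2D$. With high probability, both sums over light cells are therefore at most $\ell D$.

Delete the cells that are not light, and the at most $\ell D$ light cells with $A_{jj}>1$. The remaining squared Frobenius norm is at most $2\ell D\le b^2$, so the search succeeds. From now on, $B$ is the set that the provider finds.

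**Step 3: The matrix correlates with $\mu$.** Let $v=\Pi_Tq/\|\Pi_Tq\|$. Since $|q|\le1/\sigma$, the choice of $\varphi$ gives $\langle v,\varphi q\rangle\ge\theta/2$. By the Chebyshev and Markov inequalities, with high probability over the test inputs,

$$\sum_i\varphi(X_i)\langle v(X_i),q(X_i)\rangle\ge\frac{m\theta}4,\qquad \sum_i|v(X_i)|^2\le\ell m.$$

Put $u=(v(X_i))_i/\sqrt{\ell m}$. This vector lies in the range of $\Pi$ and has $|u|\le1$. Let $u_j=E_ju$ and $y_j=\langle u,\nu_j\rangle$.

Given the test inputs, $y_j$ is centered and $|u_j|^2$-subgaussian. In particular, $|y|^2\le\ell$ with high probability. The identity $\mathbb E[\xi_iZ_i\mid X_i]=\sigma q(X_i)$ gives

$$\mathbb E\sum_jt_jy_j=\frac a{\sqrt{\ell m}}\sum_i\varphi(X_i)\langle v(X_i),q(X_i)\rangle\ge\frac{\theta\sigma}4\,\ell^{3/2}D^{1/4}.$$

The summands $t_jy_j$ are independent. By Cauchy–Schwarz and fourth moments, their total variance is $O(\tau^2\sum_j|u_j|^2)=O(\tau^2)$. The sum is thus within $\ell\tau$ of its mean with high probability.

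Next, $|\mu_j|\le\tau$ and $|\mu_j-t_j|\le\tau^2$. Cauchy–Schwarz gives

$$\sum_j|\mu_j-t_j||y_j|\le\tau^2\sqrt{N\ell},\qquad \sum_{j\in B}|\mu_jy_j|\le\tau\ell\sqrt{2I},\qquad \sum_j|\mu_j\langle u,\rho_j\rangle|\le\tau\sqrt{\ell I}.$$

By (2), these three quantities and $\ell\tau$ are all $o(D^{1/4})$. Hence

$$\Theta:=\mu^\top A'\mu=\Big|\Pi\sum_{j\notin B}\mu_jr_j\Big|^2\ge\Big(\sum_{j\notin B}\mu_j\langle u,r_j\rangle\Big)^2\ge\Big(\frac{\theta\sigma}8\Big)^2\ell^2b. \tag{3}$$

The event that (3) holds and $\max_j|\mu_j|\le\tau$ depends only on $\omega$. It has probability at least $p-o(1)$ under $\mathbb P_0$. By Step 1, the same is true under $\mathbb P_1$.

**Step 4: The true candidate is accepted.** Work under $\mathbb P_1$, given an $\omega$ in this event. Let $A''$ be $A'$ with its diagonal removed. By (2), for large $m$,

$$\mathbb EU(f)=\Theta-\sum_j\mu_j^2A'_{jj}\ge\Theta-\tau^2\sqrt N\,b\ge\Theta-b.$$

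Expanding around $\mu$ gives $\operatorname{Var}U(f)\le4|A''\mu|^2+2b^2$. Since $A'$ is positive semidefinite, $|A'\mu|^2\le b\Theta$, and so $|A''\mu|\le\sqrt{b\Theta}+b$. Therefore

$$\operatorname{Var}U(f)\le8b\Theta+10b^2.$$

By (3) and Chebyshev's inequality, $U(f)\ge\Theta/2>\ell b$ with high probability.

The attack thus accepts the true $f$ with probability at least $p-o(1)$. For each $(c,f)$, blindness lets us replace the observations by those for $h\equiv0$, at a cost of $\delta$. These are independent of $f$. Hence $p-o(1)\le\delta+2/\ell^2$. ∎

## Appendix B: Analysis of the Slope-Finding Attack

We prove Proposition 2 with $m=C_1n$ and $C_1=20000$. For a function $G$, write $G(X)\in\mathbb R^{mk}$ for its values at the $m$ inputs. The letter $C$ denotes absolute constants.

**Step 1: A finite model class.** Take a maximal subset of $\mathcal F$ with pairwise distances above $4\varepsilon$. Under standard Gaussian noise, a learner with risk below $\varepsilon^2$ identifies any member from $n$ samples with probability at least $3/4$. For a uniformly chosen member of a ball of radius $\rho$, the mutual information with the samples is at most $n\rho^2/2$. By Fano's inequality, such a ball contains at most $3e^{n\rho^2}$ members. In particular, the subset is finite.

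Replace each member by a finitely-valued function into the unit ball, at distance at most $\varepsilon$. Call the result $\mathcal G$. Every $M\in\mathcal F$ is within $5\varepsilon$ of $\mathcal G$. A ball of radius $\rho\ge\varepsilon$ contains at most $3e^{4n\rho^2}$ members of $\mathcal G$.

**Step 2: A Lipschitz learner.** We construct a $(3/\sqrt m)$-Lipschitz map $F_X:\mathbb R^{mk}\to\operatorname{conv}\mathcal G$ such that

$$\mathbb E\|F_X(M(X)+\nu)-M\|^2\le C\varepsilon^2 \tag{4}$$

for every $M\in\mathcal F$ and every noise vector $\nu$ that is centered and $3$-subgaussian given the inputs.

Call $G'$ *far* from $G$ if $\|G'-G\|>80\varepsilon$. Let $\Omega_G$ be the set of $w\in\mathbb R^{mk}$ such that every far $G'\in\mathcal G$ satisfies

$$|v|^2\ge\tfrac m2\|G'-G\|^2,\qquad \langle w-G(X),v\rangle\le\tfrac14|v|^2,\qquad\text{where }v=(G'-G)(X).$$

If $w\in\Omega_G$ and $w'\in\Omega_{G'}$ for a far pair, then $\langle w'-w,v\rangle\ge|v|^2/2$. For any pair, it follows that

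$$\|G-G'\|\le\max\{80\varepsilon,\ 3|w-w'|/\sqrt m\}. \tag{5}$$

Choose a maximal subset of $\bigcup_G\Omega_G$ with pairwise distances at least $80\varepsilon\sqrt m/3$. Map each of its points to some $G$ whose set $\Omega_G$ contains it. By (5), this map is $(3/\sqrt m)$-Lipschitz.

Kirszbraun's theorem [11] states that a Lipschitz map from a subset of one Hilbert space to another extends to the whole space with the same constant. Extend the map into $\operatorname{span}\mathcal G$, and project onto $\operatorname{conv}\mathcal G$ to obtain $F_X$. Maximality and (5) give

$$\|F_X(w)-G\|\le160\varepsilon\qquad\text{for all }w\in\Omega_G.$$

The construction depends on $X$ through finitely many possible tables of values, so it is measurable.

Now fix $M$, and take $G\in\mathcal G$ within $5\varepsilon$ of it. By a Chernoff bound, $|(M-G)(X)|^2\le50m\varepsilon^2$ except with probability $e^{-2m\varepsilon^2}$. For a far $G'$ at distance $\rho$, the condition $|v|^2\ge m\rho^2/2$ fails with probability at most $e^{-m\rho^2/32}$. When both bounds hold, $\langle(M-G)(X),v\rangle\le|v|^2/8$. In that case, $\langle\nu,v\rangle\le|v|^2/8$ except with probability $e^{-m\rho^2/768}$.

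Sum these failure probabilities over dyadic ranges of $\rho$, using the count from Step 1. Since $n\varepsilon^2\ge\ln n$, we obtain $M(X)+\nu\in\Omega_G$ except with probability $C/n\le C\varepsilon^2$. The error never exceeds $2$, so (4) follows.

**Step 3: The predictor and its Jacobian.** Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^{mk}$, and let $Z=(Z_i)_{i\le m}$. The provider computes

$$\bar F(w)=\mathbb E_{\gamma'}F_X(w+\gamma'),\qquad W=Z+\gamma,\qquad F=\bar F(W),\qquad \Lambda=\sqrt m\,\nabla\bar F(W).$$

The linear map $\Lambda:\mathbb R^{mk}\to L^2$ has operator norm at most $3$. The noise $Z-M(X)+\gamma+\gamma'$ is $3$-subgaussian. By (4) and Jensen's inequality, $\mathbb E\|F-M\|^2\le C\varepsilon^2$ for every $K$ and $c$.

The $j$th partial derivative of $\bar F$ is $\mathbb E_{\gamma'}[\gamma'_j(F_X(w+\gamma')-M)]$. Bessel's inequality and (4) therefore give

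$$\mathbb E\|\Lambda\|_{\mathrm{HS}}^2\le Cm\varepsilon^2. \tag{6}$$

**Step 4: The Jacobian detects the slope.** Fix $K$, and let $\Psi(c)$ be the expectation of $F$ when $h\equiv c$. Then $\|\Psi(c)-M\|\le C\varepsilon$. Using $\partial_cM=q$, integration by parts gives

$$\int_{-1/2}^{1/2}\langle q,\Psi'(c)\rangle\,dc\ge\int_{-1/2}^{1/2}\|q\|^2dc-C(\sigma^{-1}+\sigma^{-2})\varepsilon\ge\frac1{2L^2} \tag{7}$$

if $\varepsilon_0$ is small enough.

Differentiating the Gaussian density of the targets gives $\Psi'(c)=\sigma^{-1}\mathbb E[F\sum_i\xi_i]$. By Cauchy–Schwarz,

$$\langle q,\Psi'(c)\rangle^2\le\frac m{\sigma^2}\,\mathbb E\operatorname{Var}\big(\langle q,\bar F(W)\rangle\mid X\big).$$

Given $X$, the vector $W$ has independent blocks. Each is a random point of the unit ball plus a standard Gaussian vector, and so satisfies a Poincaré inequality with constant $e^4$ [12]. For completeness, the $\chi^2$ divergence between standard Gaussians centered at two points of the unit ball is at most $e^4-1$. The variance between centers is thus at most $\frac12(e^4-1)$ times the average variance at a fixed center. The Gaussian Poincaré inequality bounds the latter.

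Poincaré inequalities tensorize, so

$$\langle q,\Psi'(c)\rangle^2\le e^4\sigma^{-2}\,\mathbb E|\Lambda^*q|^2.$$

Averaging over $c$ and $K$ and using (7), we obtain under $\mathbb P_0$

$$\mathbb E|\Lambda^*q|^2\ge\zeta:=\frac{\sigma^2}{4e^4L^4}.$$

**Step 5: The subspace.** Let $T$ be spanned by the left singular vectors of $\Lambda$ whose squared singular values are at least $\zeta\sigma^2/2$. Since $\|q\|\le1/\sigma$,

$$|\Lambda^*q|^2\le9\|\Pi_Tq\|^2+\zeta/2.$$

Hence $\mathbb E\|\Pi_Tq\|^2\ge\zeta/18$. As $\|\Pi_Tq\|^2\le\sigma^{-2}$, we have $\|\Pi_Tq\|^2\ge\zeta/36$ with probability at least $\zeta\sigma^2/36$.

By (6), $\mathbb E\dim T\le2Cm\varepsilon^2/(\zeta\sigma^2)$. For large $C'$, Markov's inequality gives both $\dim T\le C'm\varepsilon^2$ and $\|F-M\|^2\le C'\varepsilon^2$, except with probability $\zeta\sigma^2/72$. The provider replaces $T$ by $\{0\}$ if its dimension is larger. The proposition follows with $\theta=\sqrt\zeta/6$ and $p=\zeta\sigma^2/72$. ∎
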